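# Worst-Case Limits of Multi-Precision Methods for Unconstrained Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-precision methods try to save time and energy by making most evaluations in a cheap floating-point format. We determine how much they can save in the worst case, in high dimension. In our model, a method starts at the origin and may be randomized, an evaluation in a format must be made at a point representable in that format, and everything else is exact.

For nonconvex functions with a Lipschitz $p$-th derivative, let $N$ be the usual complexity bound for reaching an approximate critical point. A single format with $\log_2N+O(1)$ bits suffices for $O(N)$ evaluations. Conversely, $\Omega(N)$ evaluations need $\log_2N-O(1)$ bits, even if a number of coarser evaluations exponential in the dimension is free.

For smooth convex functions and a tolerance on the objective, an evaluation in each format has an explicit value, and values add. Their sum determines the attainable accuracy, up to a constant times the logarithm of the number of formats. A single format is therefore nearly optimal, whatever the prices. With a tolerance on the gradient instead, mixing formats can reduce the number of exact evaluations polynomially, and we determine that number up to a constant.

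## 1 Introduction

Low-precision arithmetic is faster than double precision and dissipates less energy. Numerical linear algebra exploits this through iterative refinement, where a few accurate residuals correct a computation done mostly in low precision [5]. Multi-precision optimization hopes for the same division of labor.

Gratton and Toint [8] vary the precision within a trust-region method, and Brisebarre et al. [3] analyze Newton's method in mixed precision. Monnet and Orban [11] give a rounding error analysis of the multi-precision quadratic regularization method MPR2. They isolate a constraint that models of inexact derivatives leave out: a function can be evaluated in a format only at points that the format represents. Their method must therefore monitor the ratio $\|x_k\|/\|s_k\|$, and half precision is seldom used in their tests. This leaves open whether a better method could hand nearly all of its work to a cheap format.

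Existing lower bounds do not settle the question. The nonconvex bound of Carmon et al. [4], which matches the complexity of high-order regularization [2], counts all evaluations alike. Devolder, Glineur and Nesterov [6, 7] treat a gradient at a shifted point as an inexact oracle, and show that fast methods must accumulate errors. Their impossibility result concerns a larger class of oracles with a single error level. Van Dessel and Glineur [14] optimize accuracy schedules within the guarantees of given methods. Paing and Jacot [13] bound the cost of any method by forcing one accurate evaluation, which is sharp when the price of accuracy grows as a large power. Vasin and Gasnikov [15] give lower bounds for a fixed relative gradient error.

We prove lower bounds that hold for every adaptive and randomized way of combining formats, together with matching algorithms. They require a dimension polynomial in the inverse tolerance and logarithmic in the total number of evaluations.

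- For nonconvex problems, the setting of MPR2, and for methods of any order, there is a threshold precision. Slightly above it, one format does all the work. Slightly below it, evaluations do not help even when free (Theorem 1).
- For convex problems with a tolerance on the objective, formats can be exchanged at fixed rates. Up to a factor logarithmic in their number, no combination beats the sum of its parts (Theorem 2).
- For convex problems with a tolerance on the gradient, this additivity fails, and a low-precision warm start minimizes the order of the number of exact evaluations (Theorem 3).

The algorithms are adaptations of known ones. The main contribution is the lower bounds.

Section 2 defines the model, and Section 3 studies how a format lies relative to a random subspace. Section 4 gives the algorithms and the theorems, Section 5 their consequences for time and energy, and Section 6 concludes. The lower bounds are proved in Appendices A and B.

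## 2 Problem Statement and Background

The task is to minimize $f:\mathbb R^n\to\mathbb R$, starting from the origin, over one of two classes.

- $\mathcal F_p(L,\Delta)$ contains the functions whose $p$-th derivative is $L$-Lipschitz in operator norm and that satisfy $f(0)-\inf f\le\Delta$.
- $\mathcal C(L,R)$ contains the convex functions that are $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and have a minimizer of norm at most $R$.

**Assumption 1.** A format with unit roundoff $u\in(0,\frac12]$ is a set $\mathbb F_u\subset\mathbb R$ such that

1. every real $x$ has a rounding $\mathrm{fl}(x)\in\mathbb F_u$ with $|\mathrm{fl}(x)-x|\le u|x|$;
2. distinct $z,z'\in\mathbb F_u$ satisfy $|z-z'|\ge u\min(|z|,|z'|)$.

We also allow the exact format $\mathbb F_0=\mathbb R$.

Floating-point numbers with a $b$-bit significand and unbounded exponent satisfy Assumption 1 with $u=2^{-b}$. The lower bounds use only the second property, so they also hold with bounded exponents. Both properties are invariant under scaling.

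**Assumption 2.** An evaluation in the format $\mathbb F_u$ is made at a point of $\mathbb F_u^n$. It returns the exact value of $f$ and of its derivatives up to order $p$, with $p=1$ for $\mathcal C(L,R)$.

A *method* chooses each point and format as a measurable function of earlier answers and a random seed. It computes exactly between evaluations and may return any point of $\mathbb R^n$. Stochastic rounding and high-precision copies of the iterate are thus allowed.

Exact answers are admissible in the error model of [11], so our lower bounds apply to that model. Our upper bounds concern only the precision of the evaluation points.

## 3 Finite Precision Preliminaries

### 3.1 Notation and Conventions

Norms are Euclidean, and $B(x,d)$ is a closed ball. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Constants written $c_p$ or $C_p$ depend on $p$.

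The integer $m$ is always larger than a suitable absolute constant. Let $v_0,\dots,v_m$ be a uniformly random orthonormal frame in $\mathbb R^n$, and let $\mathcal V_t=\sigma(v_0,\dots,v_t)$, with $\mathcal V_{-1}$ trivial. If $x$ is $\mathcal V_t$-measurable and $j>t$, concentration on the sphere gives

$$\Pr\big(|v_j^Tx|\ge\tau\mid\mathcal V_t\big)\le2\exp\big(-(n-m)\tau^2/(2\|x\|^2)\big).\tag{1}$$

### 3.2 Predicted Answers

Hiding a frame that evaluations reveal progressively is a standard technique [4, 16]. We let the progress depend on the type of evaluation.

**Lemma 1.** Let $f$ be determined by the frame, and let $\mathcal E_0$ be an event. Give each type $\pi$ of evaluation an integer *advance* $k_\pi\ge0$. Suppose that, whenever $t\ge0$ and $t+k_\pi<m$, each evaluation of type $\pi$ at a point $x$ has a *predicted answer*, depending only on $x,\pi,t,v_0,\dots,v_{t+k_\pi}$, such that
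$$\Pr(\mathcal E_0\text{ holds and the prediction is wrong}\mid\mathcal V_t)\le\epsilon_0 .$$
Fix the seed of a method that makes at most $Q$ evaluations, with total advance less than $m$. With probability at least $\Pr(\mathcal E_0)-Q\epsilon_0$, its output equals a certain $\mathcal V_{m-1}$-measurable point.

*Proof.* Run the method on predicted answers, starting from $t=0$ and adding $k_\pi$ to $t$ after each evaluation. Stop it with output $0$ if it is about to exceed either budget. The output is $\mathcal V_{m-1}$-measurable.

The successive values of $t$ are stopping times, and each query is $\mathcal V_t$-measurable at the current $t$. By a union bound, all predictions are right with the stated probability. In that case this run is the true run. ∎

### 3.3 Counting Representable Points

Define
$$x_R=\tfrac{R}{2\sqrt n}(1,\dots,1)^T,\qquad\Lambda_u=\mathbb F_u^n\cap B(x_R,16\sqrt m).$$

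**Lemma 2.** Let $u>0$.

(a) Every point of $\mathbb F_u^n\cap B(0,Z)$ is within distance $1$ of a set of cardinality at most $\big(e^{(Z+1)^2/m^2}(4+4\sqrt{m/u})\big)^n$.

(b) For each $c_0>0$ there are $c_1>0$ and $C_1\ge32$ with the following property. If $R\ge C_1\sqrt m$ and $0<\delta\le c_1uR$, then every point of $\Lambda_u$ is within $\delta/100$ of a set $\Lambda'\subset B(x_R,16\sqrt m+\delta/100)$ such that
$$|\Lambda'\cap B(x,d)|\le(1+c_0+c_0d/\delta)^n\quad\text{for all }x\text{ and all }d>0.$$

*Proof.* For $\alpha>0$, the number of points of $S_1\times\dots\times S_n$ in $B(x,d)$ is at most
$$e^{\alpha d^2}\prod_j\sum_{z\in S_j}e^{-\alpha(z-x_j)^2}.$$
If the elements of $S_j$ are at least $h$ apart, its sum is at most $1+2/(h\sqrt\alpha)$. To see this, remove the largest term and compare the others with the integral.

(a) Let $X=\sqrt{m/u}$. Round the coordinates of magnitude below $X/\sqrt n$ to multiples of $1/\sqrt n$. They then take at most $2X+3$ values. The other values are $uX/\sqrt n$ apart. Take $\alpha=n/m^2$ and $d=Z+1$.

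(b) Fix a small $\theta>0$. For $C_1$ large, a point of $\Lambda_u$ has at most $\theta n$ coordinates below $R/(4\sqrt n)$. Form $\Lambda'$ by rounding these to multiples of $\delta/(100\sqrt n)$. Their positions can be chosen in at most $(e/\theta)^{\theta n}$ ways. The values of the other coordinates are $uR/(4\sqrt n)$ apart. With $\alpha=\theta n/d^2$, the inequality of arithmetic and geometric means gives
$$|\Lambda'\cap B(x,d)|^{1/n}\le(e^2/\theta)^\theta\Big(1+\big(8c_1/\sqrt\theta+200\sqrt\theta\big)d/\delta\Big).$$
Choose $\theta$ small, and then $c_1$ small. ∎

### 3.4 Representable Points near a Random Subspace

From now on, $c_1$ and $C_1$ correspond to $c_0=c_2/12$, where $c_2=1-75/\sqrt{75^2+1}$. The next lemma says that a displacement along unrevealed directions does not lead close to a representable point.

**Lemma 3.** Let $n\ge m^8$, $R\ge C_1\sqrt m$, $m^{-1/4}\le\delta\le\min(30,c_1uR)$ and $-1\le t<m$. Let $U=\mathrm{span}(v_0,\dots,v_m)$, and let $P_W$ project onto $\mathrm{span}(v_{t+1},\dots,v_m)$. Condition on $\mathcal V_t$ and fix $x\in B(x_R,16\sqrt m)$. With probability at least $1-e^{-cn}$, every $\lambda\in\Lambda_u$ satisfies
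$$\mathrm{dist}(\lambda-x,U)\le2\delta\implies\|P_W(\lambda-x)\|\le\delta/20.$$

*Proof.* A violation gives $\lambda'\in\Lambda'$ with $\mathrm{dist}(\lambda'-x,U)\le3\delta$ and $\|P_W(\lambda'-x)\|\ge\delta/25$. Let $d$ be the norm of the component of $\lambda'-x$ orthogonal to $v_0,\dots,v_t$. By Pythagoras' theorem,
$$X:=\mathrm{dist}(\lambda'-x,U)/d\le\theta_d:=\min(1-c_2,\,3\delta/d).$$
For fixed $\lambda'$, the variable $X^2$ has the Beta distribution with parameters $\alpha=(n-m-1)/2$ and $\alpha'=(m-t)/2$. Hence
$$\mathbb E X^{2-2\alpha}=\frac{\Gamma(\alpha+\alpha')}{\Gamma(\alpha)\Gamma(\alpha'+1)}\le n^m.$$
Since $\theta_d\ge1/n$, Markov's inequality gives $\Pr(X\le\theta_d)\le n^{2m+3}\theta_d^n$.

Partition $\Lambda'$ according to $k=\lfloor d/\delta\rfloor$ and the integers $\lfloor\sqrt m\,v_i^T(\lambda'-x)/\delta\rfloor$, $i\le t$. There are at most $n^{m+1}$ classes, and each lies in a ball of radius $(k+2)\delta$. By Lemma 2(b), a violation has probability at most
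$$n^{3m+4}\max_k\big[(1+3c_0+c_0k)\min(1-c_2,3/k)\big]^n\le n^{3m+4}(1-c_2/2)^n\le e^{-cn}.\qquad∎$$

## 4 Algorithms and Multi-Precision Complexity

### 4.1 Nonconvex Problems

Let $N=\Delta L^{1/p}\epsilon^{-(p+1)/p}$. In exact arithmetic and high dimension, reaching $\|\nabla f\|\le\epsilon$ takes $\Theta(N)$ evaluations [2, 4].

Algorithm 1 expands $f$ at the rounded iterate, but measures the step from the unrounded one.

> **Algorithm 1: Regularization with rounded expansion points**
>
> **Step 0: Initialization.** Set $x_0=0$, $k=0$ and $r=(\epsilon/L)^{1/p}/16$.
>
> **Step 1: Evaluation.** Form the Taylor polynomial $T_k$ of degree $p$ at $\mathrm{fl}(x_k)$.
>
> **Step 2: Step calculation.** Let $x_{k+1}$ minimize $T_k(x)+\frac{\epsilon}{4r}\|x-x_k\|^2$ over $B(x_k,r)$.
>
> **Step 3: Termination.** If $\|x_{k+1}-x_k\|<r$, return $x_{k+1}$. Otherwise increase $k$ and go to Step 1.

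**Theorem 1.** Let $p\ge1$.

(a) If $u\le1/(128N)$, then for every $n$ and every $f\in\mathcal F_p(L,\Delta)$, Algorithm 1 returns $x$ with $\|\nabla f(x)\|\le\epsilon$ after at most $128N+1$ evaluations in $\mathbb F_u$.

(b) There is $C_p$ such that the following holds for $N\ge C_p$ and $n\ge C_pN^2\log(NQ)$. Let $\Lambda$ be either $\mathbb F_u^n$ with $u\ge C_p/N$, or any fixed set of at most $(N/C_p)^n$ points. Suppose that a method makes at most $Q$ evaluations, of which at most $N/C_p$ are outside $\Lambda$. Then, for some $f\in\mathcal F_p(L,\Delta)$, its output satisfies $\|\nabla f(x)\|>\epsilon$ with probability at least $3/4$.

The second choice of $\Lambda$ covers every fixed encoding of vectors with $\log_2(N/C_p)$ bits per coordinate. The threshold is $\log_2N=(1+1/p)\log_2(1/\epsilon)+O(1)$ bits for fixed $L$ and $\Delta$. Higher-order methods thus need *fewer* bits in their evaluation points.

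*Proof of (a).* Suppose that $\|\mathrm{fl}(x_k)-x_k\|\le r$. On $B(x_k,r)$, Taylor's theorem gives $\|\nabla f-\nabla T_k\|\le L(2r)^p\le\epsilon/8$.

If the algorithm stops, then $\|\nabla T_k(x_{k+1})\|\le\epsilon/2$, so $\|\nabla f(x_{k+1})\|\le\epsilon$. Otherwise $T_k(x_k)-T_k(x_{k+1})\ge\epsilon r/4$, so $f(x_k)-f(x_{k+1})\ge\epsilon r/8$.

By induction, iteration $k$ is reached only if $k\le8\Delta/(\epsilon r)=128N$. Then $\|\mathrm{fl}(x_k)-x_k\|\le ukr\le r$, as supposed. ∎

Part (b) is proved in Appendix A.

### 4.2 Convex Problems with a Tolerance on the Objective

For a relative accuracy $\eta\in(0,1]$, define the *value* of an evaluation in $\mathbb F_u$ as
$$w_\eta(u)=\begin{cases}\sqrt\eta&\text{if }u\le\eta^{3/4},\\ \eta^2/u^2&\text{if }\eta^{3/4}<u\le\eta^{1/2},\\ 0&\text{if }u>\eta^{1/2}.\end{cases}$$
In the middle range, each additional bit multiplies the value by four.

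Algorithm 2 is an intermediate gradient method in the sense of [7], with weights adapted to the formats. Evaluations of value zero are skipped.

> **Algorithm 2: Intermediate gradient method for formats $u_1,u_2,\dots$**
>
> **Step 0: Initialization.** Set $A_0=0$, $y_0=z_0=0$ and $k=1$.
>
> **Step 1: Weight.** Let $\alpha_k$ be the smaller of $w_\eta(u_k)/\eta$ and the positive root of $\alpha^2=A_{k-1}+\alpha$. Set $A_k=A_{k-1}+\alpha_k$.
>
> **Step 2: Evaluation.** Round $x_k=y_{k-1}+(z_{k-1}-y_{k-1})/\alpha_k$ to $\hat x_k\in\mathbb F_{u_k}^n$ and evaluate $\nabla f(\hat x_k)$.
>
> **Step 3: Update.** Let $z_k$ be the projection of $z_{k-1}-\frac{\alpha_k}{2L}\nabla f(\hat x_k)$ onto $B(0,R)$. Set $y_k=(A_{k-1}y_{k-1}+\alpha_kz_k)/A_k$. Return $y_k$ if the list is exhausted. Otherwise increase $k$ and go to Step 1.

**Theorem 2.** Let $\eta\in(0,1]$.

(a) If $\sum_kw_\eta(u_k)\ge1$, then for every $n$ and every $f\in\mathcal C(L,R)$, Algorithm 2 returns $x$ with $f(x)-\min f\le17\eta LR^2$.

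(b) Suppose that a method chooses among $P$ formats, makes at most $Q$ evaluations, and satisfies $\sum_kw_\eta(u_k)\le1$ on every run. Let $n\ge C\eta^{-8}\log(2PQ)$. Then, for some $f\in\mathcal C(L,R)$, with probability at least $3/4$,
$$f(x)-\min f\ge\frac{c\,\eta LR^2}{\log(1+P)}.$$

*Proof of (a).* We have $\alpha_k\ge1$, $\alpha_k^2\le A_k$ and $\alpha_ku_k^2\le\eta$. The points $x_k,y_k,z_k$ lie in $B(0,R)$. Let $\ell_k\le f$ be the tangent plane at $\hat x_k$, and let $x_k^+=y_{k-1}+(z_k-y_{k-1})/\alpha_k$. Smoothness gives
$$f(x_k^+)\le\ell_k(x_k^+)+L\|z_k-z_{k-1}\|^2/\alpha_k^2+Lu_k^2R^2.$$
Since $A_ky_k=(A_k-\alpha_k^2)y_{k-1}+\alpha_k^2x_k^+$, convexity yields
$$A_kf(y_k)\le A_{k-1}f(y_{k-1})+\alpha_k\ell_k(z_k)+L\|z_k-z_{k-1}\|^2+\alpha_k\eta LR^2.$$
For a minimizer $x^*\in B(0,R)$, the definition of $z_k$ gives
$$\alpha_k\ell_k(z_k)+L\|z_k-z_{k-1}\|^2\le\alpha_kf(x^*)+L\|z_{k-1}-x^*\|^2-L\|z_k-x^*\|^2.$$
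Summing shows that the final error is at most $LR^2(1/A+\eta)$, where $A=\sum_k\alpha_k$.

Each iteration at which $\alpha_k$ is the root increases $\sqrt{A_k}$ by at least $1/2$. If there are at least $\eta^{-1/2}/2$ such iterations, then $A\ge1/(16\eta)$. If not, their total value is below $1/2$, and the other iterations give $A\ge1/(2\eta)$. ∎

Part (b) is proved in Appendix B. It requires one function that slows every format at its own rate, including the exact format.

### 4.3 Convex Problems with a Tolerance on the Gradient

**Theorem 3.** Let $u>0$, $K=LR/\epsilon$ and $M=\min(uK,\sqrt K)$. Suppose that the available formats are $\mathbb F_u$ and the exact format.

(a) For every $n$, there is a method that reaches $\|\nabla f(x)\|\le\epsilon$ on $\mathcal C(L,R)$ with at most $\lceil u^{-2}\rceil$ evaluations in $\mathbb F_u$ and $C(1+M)$ exact evaluations.

(b) Let $M\ge C$ and $n\ge CM^{16}\log(2Q)$. Suppose that a method makes at most $Q$ evaluations, of which at most $cM$ are exact. Then, for some $f\in\mathcal C(L,R)$, its output satisfies $\|\nabla f(x)\|>\epsilon$ with probability at least $3/4$.

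*Proof of (a).* Kim and Fessler [10] give a method that, for an $L$-smooth convex function with a minimizer, uses $J$ exact gradients to pass from $y$ to a point $x$ with
$$\|\nabla f(x)\|^2\le CL\,(f(y)-\min f)/J^2.$$
Obtain $y$ from Theorem 2(a) in $\mathbb F_u$ with $\eta=u^2$. Then $J=\lceil CuK\rceil$ suffices. Alternatively, as observed in [12], obtain $y$ from $J$ exact evaluations, with $\eta=J^{-2}$. Then $J=\lceil C\sqrt K\rceil$ suffices. ∎

Part (b) is proved in Appendix B.

## 5 Time and Energy

In the cost model of [11], time grows linearly and energy quadratically with the number of bits. We apply it to the length of the significand.

**Corollary 1.** Suppose that a $b$-bit evaluation costs $b^a$, for a fixed $a>0$ and every $b\ge1$. For large $N$ and sufficiently large $n$, the least worst-case cost of reaching $\|\nabla f\|\le\epsilon$ on $\mathcal F_p(L,\Delta)$ with probability $1/2$ is $\Theta(N\log^aN)$. A single format attains it.

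*Proof.* Theorem 1(a) applies with $b=\lceil\log_2N\rceil+7$. The formats with $2^b\le N/C_p$ are nested, so Theorem 1(b) applies to their union. The number of evaluations is bounded by the cost. ∎

**Corollary 2.** Give $P$ formats arbitrary positive prices. Suppose that a method of cost at most $E$ reaches $f-\min f\le\epsilon$ on $\mathcal C(L,R)$ with probability $1/2$, in a sufficiently large dimension. Then a method using a single format reaches accuracy $C\epsilon\log(1+P)$ at cost at most $2E$.

*Proof.* Let $\eta=2\epsilon\log(1+P)/(cLR^2)$, with $c$ from Theorem 2(b). If $\eta>1$, return the origin. Otherwise some run has total value above $1$. Hence some format has price at most $Ew_\eta(u)$. Run Algorithm 2 with $\lceil1/w_\eta(u)\rceil\le2/w_\eta(u)$ evaluations in that format. ∎

Theorem 3 behaves differently. Take $K$ large, $u=K^{-3/4}$ and a large dimension. The format $\mathbb F_u$ alone does not reach the tolerance. Exact evaluations alone must number $\Omega(K^{1/2})$, by Theorem 3(b) with $u=\frac12$. Together, the two formats need only $\Theta(K^{1/4})$ exact evaluations.

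## 6 Conclusion

For smooth nonconvex problems in high dimension, there is no worst-case analogue of iterative refinement in this model: a constant fraction of the optimal number of evaluations must be made at essentially the threshold precision. For convex problems, the answer depends on the stopping criterion. Values add for a tolerance on the objective, while formats can complement each other for a tolerance on the gradient.

These results leave room for constant-factor savings such as those estimated in [11], and for larger savings on structured or low-dimensional problems. We have not analyzed rounding errors in the internal operations of Algorithms 1 and 2. It also remains open whether the factor $\log(1+P)$ can be removed, and how far the dimension requirements can be lowered.

## Appendix A. Nonconvex Lower Bound

We use a chain in the manner of [4]. Its next link is visible only in a thin tube that misses $\Lambda$. To switch off that link alone, we adapt the smoothed indicators of Arjevani et al. [1]. The difficulty is to do so without creating critical points.

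Fix a nondecreasing $C^\infty$ function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\gamma(a)=s(a-2),\qquad\theta(a)=s(a-1)^4,$$
$$\Psi(a)=\int_{-\infty}^as(t+3)s(4-t)\,dt,\qquad\Omega(a)=\int_0^a\big(s(t-3)-s(-t-1)\big)\,dt.$$
Then $0\le\Psi\le7$, $\Omega\ge0$, and $\Omega=0$ on $[-1,3]$. Moreover,
$$\Psi'(a)-\Omega'(a)\ge1\ \text{ for }a\le3,\qquad a\Omega'(a)\ge(|a|-4)_+,\qquad0\le\theta'\le C\theta^{3/4}.\tag{2}$$

Let $z=x-mv_0$ and $a_i=v_i^Tz$ for $1\le i\le m$. For absolute constants $A,B\ge1$ chosen below, set
$$Y=z-\sum_ia_i\gamma(a_i)v_i,\qquad\rho=\sqrt{1+\|Y\|^2},\qquad\chi=s(\rho/B-1),$$
$$\omega_i=\gamma(a_{i-1})\Psi(a_i),\qquad E_i=1-s\Big(\sum_{j\ge i}\theta(a_j)\Big),$$
where $\gamma(a_0)$ means $1$. Define
$$f_1=\rho+A\sum_i\Omega(a_i)-A\sum_i\omega_i(1-\chi E_i).$$
Finally, with $Z=C_2m$ for a large $C_2$ and then a large $C_3$, let
$$f=\big(1-s(\|z\|/Z-2)\big)f_1+C_3\sqrt m\int_0^{\|z\|}s(t/Z-1)\,dt.$$

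**Lemma 4.** The constants can be chosen so that the following hold for every frame.

1. For each $k\ge2$, the $k$-th derivative of $f$ is bounded independently of $m$ and $n$.
2. $f(0)-\inf f\le Cm$.
3. $\|\nabla f(x)\|\ge1/2$ whenever $a_m<3$ or $\|z\|\ge Z$.

*Proof.* **Derivatives of $f_1$.** We use $\sum_i|h_i|^k\le\|h\|^k$ for $k\ge2$. It bounds the derivatives of order at least two of $Y$, $\sum\Omega(a_i)$, $\sum\omega_i$ and $\sum_{j\ge i}\theta(a_j)$. The first derivative of $Y$ is also bounded. Hence all derivatives of positive order of $\rho$ and $\chi$ are bounded, with $\|\nabla\rho\|\le C_0$ and $\|\nabla\chi\|\le C/B$.

By (2), the gradient of $\sum_{j\ge i}\theta(a_j)$ is bounded where this sum is at most $1$. So all derivatives of $E_i$ are bounded.

At a given point, let $i$ be the largest index with $a_{i-1}>2$, or $i=1$ if there is none. Every term of $D=\sum_j\omega_jE_j$ except the $i$-th vanishes there with all its derivatives. Thus $0\le D\le7$ and all derivatives of $D$ are bounded. It follows that $f_1$ satisfies the first claim and that $\|\nabla f_1\|\le C\sqrt m$.

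**Gradient of $f_1$.** Set $A=C_0+2$. Suppose that $a_m<3$, and let $i$ be the first index with $a_i<3$. Then $\gamma(a_{i-1})=1$.

First suppose that $\chi E_i=0$. With $\chi$ frozen, every term $\omega_j(1-\chi E_j)$ is nondecreasing in $a_i$, and the $i$-th has derivative at least $\Psi'(a_i)$. By (2), for $B$ large,
$$v_i^T\nabla f_1\le C_0-A+7A\|\nabla\chi\|\le-1.$$

Now suppose that $\chi E_i>0$. Then $\rho>B$ and $\sum_{j\ge i}\theta(a_j)<1$, so $a_j<2$ for all $j\ge i$. Hence $Y$ is the projection of $z$ orthogonally to $v_1,\dots,v_{i-1}$. Differentiate along $Y/\|Y\|$.

- The term $\rho$ contributes at least $3/4$.
- The terms $\Omega(a_j)$ and the variation of $\chi$ contribute nonnegative amounts.
- The links $\omega_j(1-\chi E_j)$ with $j\ne i$ are constant.
- The variation of $\Psi(a_i)$ contributes at least $-2A/\|Y\|$.
- At most $\|Y\|^2$ indices $j\ge i$ have $a_j>1$. By (2) and Hölder's inequality, $\sum_{j\ge i}a_j\theta'(a_j)\le C\|Y\|^{1/2}$. So the variation of $E_i$ contributes at least $-CA\|Y\|^{-1/2}$.

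For $B$ large, the total is at least $1/2$.

**Far points.** The derivative of $Y$ along $z$ is $Y-\sum_ia_i^2\gamma'(a_i)v_i$. Hence $z^T\nabla\rho\ge\|Y\|-C\sqrt m$ and $z^T\nabla\chi\ge-C\sqrt m$. With $\chi$ frozen, the derivative of the sum of the links in $a_j$ is bounded, and vanishes for $|a_j|\ge4$. With (2), this gives
$$z^T\nabla f_1\ge\|Y\|+\sum_i|a_i|-Cm\ge\|z\|-Cm.$$
For $C_2$ large, the radial derivative of $f$ is therefore at least $1/2$ on $Z\le\|z\|\le2Z$.

On $\|z\|\le3Z$ we have $|f_1|\le C\sqrt m\,Z$, and the $k$-th derivative of the cutoff is $O(Z^{-k})$. The first term of $f$ thus has gradient at most $C\sqrt m$. For $C_3$ large, the radial derivative is at least $1/2$ beyond $2Z$ as well. The same estimates prove the first claim for $f$.

Finally, $f=f_1$ on $\|z\|\le Z$, $f(0)\le m+1$ and $f\ge-7Am$. ∎

**Proof of Theorem 1(b).** Let $\ell_p$ bound the derivative of order $p+1$ in Lemma 4, and let $\sigma=(4\epsilon\ell_p/L)^{1/p}$. With $m=\lfloor c_pN\rfloor$, the function $4\epsilon\sigma f(\cdot/\sigma)$ belongs to $\mathcal F_p(L,\Delta)$. The hypothesis on $\Lambda$ is scale invariant. It therefore suffices to show that the output on $f$ satisfies $\|\nabla f\|\ge1/2$.

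For $C_p$ large, $\Lambda\cap B(0,4Z)$ is within distance $1$ of a set $\Lambda'$ of at most $(m/(24B))^n$ points. This is immediate for a finite $\Lambda$, and follows from Lemma 2(a) for a format.

Let $P_\perp$ project orthogonally to $v_1,\dots,v_m$. Given these vectors, the condition $\|P_\perp\lambda'-mv_0\|\le3B$ confines $v_0$ to a spherical cap of chordal radius $6B/m$. Its probability is at most $(6B/m)^{n-m-1}$. Let $\mathcal E_0$ be the event that no $\lambda'\in\Lambda'$ satisfies this condition. Then $\Pr(\mathcal E_0)\ge1-4^{-n}m^{m+1}$. Since $\|Y\|\ge\|P_\perp z\|$, on $\mathcal E_0$ we have $\chi=1$ near every point of $\Lambda$ with $\|z\|\le3Z$.

Consider a query $x$, given $\mathcal V_t$. If $\|z\|>3Z$, then $f$ near $x$ depends only on $v_0$. Otherwise, by (1), $|a_j|<1$ for all $j>t$, except with probability $2me^{-cn/m^2}$. In that case, near $x$, the only term of $f_1$ that involves $v_{t+1},\dots,v_m$ is
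$$-A\,\gamma(a_t)\Psi(a_{t+1})(1-\chi).$$
It involves only $v_{t+1}$, and it vanishes if $x\in\Lambda$ and $\mathcal E_0$ holds.

Lemma 1 therefore applies with advance $0$ on $\Lambda$ and advance $1$ elsewhere. By (1), a $\mathcal V_{m-1}$-measurable output has $a_m<3$ or $\|z\|\ge Z$, except with probability $2e^{-cn/m^2}$. The failure probabilities sum to less than $1/4$. Lemma 4 gives the gradient bound, and averaging over the seed yields one frame for which the conclusion holds. ∎

## Appendix B. Convex Lower Bounds

The base function is a smoothed maximum of affine forms, as in [9]. An evaluation reveals about $\sqrt m$ of its directions. For each format, we raise it slightly near the representable points, using pieces that involve fewer new directions. Lemma 3 keeps the pieces attached to unexplored regions out of sight. We then merge the formats.

### B.1 Base Function

Let $n\ge m^8$, $R\ge C_1\sqrt m$, $\tau=m^{-2}$, $\beta=n/m^6$ and $\kappa=100/101$. Set
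$$o=x_R+30v_0,\qquad\mathcal B=B(o,15\sqrt m)\subset B(x_R,16\sqrt m),$$
$$a_i(x)=v_i^T(x-o)\quad(1\le i\le m),\qquad y(x)=x-o-\sum_ia_i(x)v_i.$$
For a convex $g$, the Moreau envelope $\mathsf Mg(x)=\min_z\{g(z)+50\|x-z\|^2\}$ is convex and $100$-smooth. Its gradient is $100(x-z)\in\partial g(z)$, where $z$ is the minimizer. If $g$ is $2$-smooth, so is $\mathsf Mg$. Define
$$\varphi_t^\omega(a)=\max\Big\{\sum_{i\le t}\mu_i\big(a_i+10-\tfrac im\big)-\tfrac\omega2\|\mu\|^2:\ \mu\in\mathbb R^t_+,\ \sum_i\mu_i\le1\Big\},$$
$$q_t(x)=\tfrac12\|x-o\|^2-\tfrac12\sum_{i\le t}(|a_i|-\tau)_+^2,\qquad g_t=\varphi_t^1(a)+q_t,\qquad f_0=\mathsf Mg_m.$$
Each $g_t$ is nonnegative, convex, $2$-smooth and $\mathcal V_t$-measurable. We have $\mathsf M\varphi_t^1=\varphi_t^{1.01}$ and $0\le q_m-\frac12\|y\|^2\le\tau\sum_i|a_i|$. Hence
$$0\le f_0-\varphi_m^{1.01}(a)-\tfrac\kappa2\|y\|^2\le16/m\quad\text{on }\mathcal B.\tag{3}$$

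If $g$ is $2$-smooth and $\ell$ is affine with slope $\xi$, the descent inequality gives
$$\ell\le g+H\ \text{ and }\ \ell(z)\ge g(z)-H'\implies\|\xi-\nabla g(z)\|^2\le4(H+H').\tag{4}$$

**Lemma 5.** Let $1\le k\le T\le m$ and $\omega\in[1,1.01]$. Let $\bar a$ be the mean of $a_{T-k+1},\dots,a_T$. Then
$$0\le\varphi_m^\omega(a)-\varphi_T^\omega(a)\le\tfrac12\|a_{>T}\|^2+|\bar a|+1/k.$$

*Proof.* Take the maximizer for $\varphi_m^\omega$, and spread its mass beyond $T$ evenly over the indices $T-k+1,\dots,T$. The offsets $10-i/m$ only improve. Apart from the offsets, removing the tail loses at most $\frac12\|a_{>T}\|^2$. Adding the mass loses at most $|\bar a|$ in the linear term and $\omega/(2k)$ in the quadratic term. ∎

**Lemma 6.** Suppose that $|a_j(x)|\le\tau/2$ for $j>t$, and that $t+3\sqrt m\le T\le m$. Then $f_0$ and $\mathsf Mg_T$ have the same value and gradient at $x$.

*Proof.* Let $z$ be the minimizer defining $\mathsf Mg_T(x)$, and let $\mu$ attain $\varphi_T^1(a(z))$. Then $\mu_i=(a_i(z)+10-i/m-\vartheta)_+$ for a multiplier $\vartheta\ge0$. Optimality of $z$ gives $a_i(z)\ge-\tau-\mu_i/100$ for $t<i\le T$, and $a_j(z)=\kappa a_j(x)$ for $j>T$.

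If $\vartheta\le10-T/m$, then $1.01\mu_i\ge(T-i)/m-\tau$ for $t<i\le T$. This contradicts $\sum_i\mu_i\le1$. So $\vartheta>a_j(z)+10-j/m$ for $j>T$, and $\mu$ is also optimal for $\varphi_m^1$. Thus $g_T$ and $g_m$ have the same value and gradient at $z$. ∎

### B.2 One Format

Fix a format and $m^{-1/4}\le\delta\le\min(1,c_1uR)$. Let $H=\delta^2$ and $k=\lceil300/H\rceil$. For $\lambda\in\Lambda_u$, let $t(\lambda)$ be the least $t\ge0$ with $\|a_{>t}(\lambda)\|\le\delta/10$, and let $j(\lambda)=\min(m,t(\lambda)+k)$. Define the convex functions
$$\psi_\lambda(x)=\varphi^1_{j(\lambda)}(a(x))+\tfrac12\|y(x)\|^2-\tfrac12\|y(x)-\kappa y(\lambda)\|^2+H,$$
$$b_t=\max\Big(0,\sup_{j(\lambda)\le t}\psi_\lambda\Big)\le g_t+H.$$
The function $b_t$ depends on the whole frame, so it could disclose later directions. We average this dependence away by setting
$$h_t(x)=\beta^{-1}\log\mathbb E\big[e^{\beta b_t(x)}\mid\mathcal V_t\big]-\tau t.$$
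This function is convex by Hölder's inequality, and $h_t\le g_t+H$.

Let $S_tg(x)=\inf_{\alpha\in\mathbb R}\{g(x-\alpha v_t)+\tau|\alpha|\}$, and define
$$G_0=g_0,\qquad G_t=\max(S_tG_{t-1},\,g_t,\,h_t).$$
Each $G_t$ is convex and $\mathcal V_t$-measurable. Since $S_tg_{t-1}=\varphi_{t-1}^1+q_t\le g_t$, induction gives
$$g_t\le G_t\le g_t+H,\qquad\text{and so}\qquad f_0\le\mathsf MG_m\le f_0+H.\tag{5}$$

**Lemma 7.** If $\lambda\in\mathbb F_u^n\cap\mathcal B$, then $\mathsf MG_m(\lambda)\ge f_0(\lambda)+7H/8$.

*Proof.* We have $G_m\ge h_m\ge\psi_\lambda-1/m$. Direct minimization gives
$$\mathsf M\psi_\lambda(\lambda)=\varphi_{j(\lambda)}^{1.01}(a(\lambda))+\tfrac\kappa2\|y(\lambda)\|^2+H.$$
If $j(\lambda)<m$, Lemma 5 bounds $\varphi_m^{1.01}-\varphi^{1.01}_{j(\lambda)}$ at $a(\lambda)$ by $H/200+\delta/(10\sqrt k)+1/k\le H/50$. Conclude with (3) and $H\ge m^{-1/2}$. ∎

**Lemma 8.** Condition on $\mathcal V_t$, fix $x\in\mathcal B$, and let $t+k\le T\le m$. With probability at least $1-4e^{-n/m^8}$, one of the following holds:

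1. $\mathsf MG_m$ and $\mathsf MG_T$ have the same value and gradient at $x$;
2. both values are at most $f_0(x)+H/10$.

*Proof.* Let $z$ be the minimizer defining $\mathsf MG_T(x)$, and let $\xi=100(x-z)$. Let $\ell$ be the affine minorant of $G_T$ that touches it at $z$ with slope $\xi$. These objects are $\mathcal V_T$-measurable. By (4) and (5),
$$\|\xi-\nabla g_T(z)\|\le2\delta.\tag{6}$$
Since $\|\nabla g_T(z)\|\le1+\|z-o\|$, both $\|\xi\|$ and $\|z-o\|$ are at most $16\sqrt m$.

Let $\mathcal E$ be the event that $|a_j(x)|\le\tau/2$ for $j>t$, that $|v_j^T\xi|\le\tau$ for $j>T$, and that the conclusion of Lemma 3 holds at $x$. By (1), $\Pr(\mathcal E^c)\le e^{-cn/m^5}$. Put $\Theta=g_T(z)+H/50$.

**Consequences of $\mathcal E$.** For $j>T$ we have $|a_j(z)|\le\tau$, so $q_j(z)=q_T(z)$. By (6), the mean of $v_i^T\xi$ over $T-k<i\le T$ has magnitude at most $1/k+\tau+2\delta/\sqrt k$. The corresponding mean of $a_i(z)$ thus has magnitude at most $\tau+H/500$. Lemma 5 gives
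$$g_T(z)\le g_j(z)\le g_m(z)\le\Theta\qquad(T\le j\le m).\tag{7}$$

For $j>T$, the operator $S_j$ preserves the minorant $\ell$, because $|v_j^T\xi|\le\tau$. Hence $\ell\le G_m\le g_m+H$. Then (4) and (7) give $\|\xi-\nabla g_m(z)\|^2\le8H$. The function $g_m+50\|x-\cdot\|^2$ is $100$-strongly convex, so its value at $z$ is at most $f_0(x)+H/25$. Therefore
$$\Theta+50\|x-z\|^2\le f_0(x)+H/10.\tag{8}$$
Taking the $y$-component of $\xi-\nabla g_m(z)$ also gives $\|y(z)-\kappa y(x)\|\le0.03\,\delta$.

Suppose that $\psi_\lambda(z)>\Theta$. By (7), $\|y(z)-\kappa y(\lambda)\|^2<2H$, so $\|y(\lambda)-y(x)\|\le2\delta$. Lemma 3 yields $\|a_{>t}(\lambda)\|\le\delta/20+\tau\sqrt m\le\delta/10$, and hence $j(\lambda)\le T$. We have shown that
$$b_m(z)\le\max(b_T(z),\Theta)\quad\text{on }\mathcal E.\tag{9}$$

**Later levels.** On every outcome, $b_m(z)\le g_m(z)+1\le\Theta+17\sqrt m$. By Markov's inequality, $\Pr(\mathcal E^c\mid\mathcal V_T)\le e^{-17\beta\sqrt m}$, except with probability $e^{-cn/m^5}$. When this bound holds, (9) and $h_T\le G_T$ give
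$$\mathbb E\big[e^{\beta b_m(z)}\mid\mathcal V_T\big]\le e^{\beta(h_T(z)+\tau T)}+2e^{\beta\Theta}\le3e^{\beta(\Theta'+\tau T)},$$
where $\Theta'=\max(G_T(z),\Theta)$.

The sequence $\mathbb E[e^{\beta b_m(z)}\mid\mathcal V_j]$, $j\ge T$, is a nonnegative martingale. By Doob's inequality, it stays below $e^{\beta(\Theta'+\tau(T+1))}$, except with probability $3e^{-\beta\tau}=3e^{-n/m^8}$. Since $b_j\le b_m$, we then have $h_j(z)\le\Theta'$ for all $j>T$. Together with (7) and $S_jg\le g$, this gives $G_m(z)\le\Theta'$.

If $G_T(z)\ge\Theta$, then $\ell$ touches $G_m$ at $z$, which gives the first alternative. Otherwise (8) gives the second. ∎

### B.3 Several Formats

For formats $\pi=1,\dots,P$, let $d_\pi=c_1u_\pi R$, $\delta_\pi=\min(1,d_\pi)$ and $H_\pi=\delta_\pi^2$. Classify them as follows.

| Format | Condition | Advance $k_\pi$ |
|---|---|---|
| coarse | $d_\pi\ge30$ | $0$ |
| intermediate | $m^{-1/4}\le d_\pi<30$ | $\lceil600/H_\pi\rceil$ |
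| fine | $d_\pi<m^{-1/4}$ | $\lceil300\sqrt m\rceil$ |

For each intermediate format, let $G_t^\pi$ be the functions of Section B.2 with $\delta=\delta_\pi$, and let $f_\pi=\mathsf MG_m^\pi$. Put $l=\log(1+P)$. Define $r$ on $[0,1]$ by $r(0)=0$ and
$$r'(\nu)=\frac14+\frac{\log(1+P\nu)}{4l}\in\Big[\frac14,\frac12\Big].$$
With sums over the intermediate formats, set
$$F(x)=\max_{\nu\ge0,\ \sum\nu_\pi\le1}\Big\{\big(1-\textstyle\sum\nu_\pi\big)f_0(x)+\sum\nu_\pi f_\pi(x)-\sum H_\pi r(\nu_\pi)\Big\}.\tag{10}$$

**Lemma 9.** The function $F$ is convex and $Cl$-smooth. It satisfies $f_0\le F\le f_0+1$ and $\|\nabla F-\nabla f_0\|\le2$.

Moreover, condition on $\mathcal V_t$, and let $x\in\mathcal B$ be representable in a fine or intermediate format $\pi$, with $T=t+k_\pi\le m$. Then $F(x)$ and $\nabla F(x)$ can be predicted from $v_0,\dots,v_T$, except with probability $5Pe^{-n/m^8}$.

*Proof.* Convexity and the bounds on $F$ follow from (10) and (5). By (4), $\|\nabla f_\pi-\nabla f_0\|\le2\delta_\pi$.

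Write $|\zeta|_*=\sum\delta_\pi|\zeta_\pi|$. Since $\sum(\nu_\pi+1/P)\le2$, the Cauchy–Schwarz inequality gives
$$\sum H_\pi r''(\nu_\pi)\zeta_\pi^2=\frac1{4l}\sum\frac{H_\pi\zeta_\pi^2}{\nu_\pi+1/P}\ge\frac{|\zeta|_*^2}{8l}.$$
Let $\nu$ be the maximizer at $x$, and let $\xi=(1-\sum\nu_\pi)\nabla f_0(x)+\sum\nu_\pi\nabla f_\pi(x)$. For any displacement $h$,
$$F(x+h)-F(x)-\xi^Th\le50\|h\|^2+\max_\zeta\Big\{2|\zeta|_*\|h\|-\frac{|\zeta|_*^2}{16l}\Big\}\le(50+16l)\|h\|^2.$$
As $F$ is convex, it is $Cl$-smooth and $\nabla F(x)=\xi$.

The maximizer is characterized by a multiplier $\vartheta\ge0$, which is zero unless $\sum\nu_i=1$, and the conditions
$$f_i(x)-f_0(x)-H_ir'(\nu_i)\le\vartheta,\quad\text{with equality if }\nu_i>0.\tag{11}$$
Suppose that the conclusion of Lemma 8 holds for format $i$, and replace $f_i$ by $\mathsf MG_T^i$. In the first alternative nothing changes. In the second, $\nu_i=0$ and (11) remains true. So the replacement preserves the maximizer, the value and $\xi$.

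If $\pi$ is fine, Lemma 8 applies to all intermediate formats, and Lemma 6 with (1) lets us replace $f_0$ by $\mathsf Mg_T$. This gives the prediction.

If $\pi$ is intermediate, Lemma 7 and (11) give $\vartheta\ge3H_\pi/8$. Hence $\sum\nu_i=1$, and $f_0$ has weight zero. Also, $\nu_i>0$ implies $\vartheta\le3H_i/4$, and so $H_i\ge H_\pi/2$. Lemma 8 applies to every format with $H_i\ge H_\pi/2$. We predict by maximizing (10) over weights of sum one on these formats, with $\mathsf MG^i_T$ in place of $f_i$. ∎

### B.4 Coarse Formats and End of the Proofs

**Lemma 10.** Let $R\ge C_1\sqrt m$ and $n\ge Cm^8\log(2PQ)$. Suppose that a method makes at most $Q$ evaluations, with total advance less than $m$. Then, for an absolute constant $C_4$ and some $f\in\mathcal C(C_4l,R)$, with probability at least $3/4$ its output satisfies
$$f(x)-\min f\ge4\qquad\text{and}\qquad\|\nabla f(x)\|\ge1/(7\sqrt m).$$

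*Proof.* **Construction.** Define
$$W(x)=\min_{\alpha\in\mathbb R_+^m}\Big\{\big(1+\|x-o+\textstyle\sum\alpha_iv_i\|^2\big)^{1/2}+\tau\sum\alpha_i\Big\},\qquad F_c=\kappa q_m+2W.$$
As an infimal convolution, $W$ is convex, $1$-Lipschitz and $1$-smooth. It satisfies $2W\ge\|y\|+\|a_+\|$. By (3), $F\le\kappa q_m+\|a_+\|+12$ on $\mathcal B$. Therefore
$$F_c\ge F+1\quad\text{on }\mathcal B\cap\{\|y\|\ge13\}.\tag{12}$$
The $y$-components of $\nabla f_0$ and $\kappa\nabla q_m$ coincide, and their $a$-components are bounded. So $\|\nabla F-\nabla F_c\|\le C$ everywhere.

For $\sigma>0$, let
$$g\vee_\sigma g'=\max_{0\le\theta\le1}\{\theta g+(1-\theta)g'+\sigma\theta(1-\theta)\}.$$
This operation preserves convexity. It exceeds $\max(g,g')$ by an amount in $[0,\sigma/4]$, and agrees with the larger function, in value and gradient, where $|g-g'|\ge\sigma$. Its smoothness constant is at most the larger of the two constants plus the supremum of $\|\nabla g-\nabla g'\|^2/(2\sigma)$ over $\{|g-g'|\le\sigma\}$. Set
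$$f=(F\vee_1F_c)\vee_m\big(2\|x-o\|^2-201m\big).$$

We have $0\le F\vee_1F_c\le\|x-o\|^2+14$. Hence $f=2\|x-o\|^2-201m\ge249m$ outside $\mathcal B$. All gradients involved are $O(\sqrt m)$ on $\mathcal B$, so $f$ is $C_4l$-smooth.

At $x^\circ=o-10\sum_{i\ge1}v_i$ we have $F\le2$, $F_c\le3$ and so $f\le4$. Thus $f$ has a minimizer in $\mathcal B\subset B(0,R)$.

**Predictions.** Apply Lemma 3 to each coarse format with $t=-1$, $x=x_R$ and $\delta=30$. Let $\mathcal E_0$ be the resulting event, whose probability is at least $1-Pe^{-cn}$. If $\|y(\lambda)\|\le13$, then $\lambda-x_R$ is within $13$ of $U$ and has a component of at least $17$ along $v_0$. So, on $\mathcal E_0$, every coarse point of $\mathcal B$ has $\|y\|>13$.

If $|a_j(x)|\le\tau$ for $j>t$, the minimizer defining $W(x)$ has $\alpha_j=0$ for $j>t$. The value and gradient of $F_c$ at $x$ are then determined by $v_0,\dots,v_t$.

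With (1) and (12), this predicts coarse evaluations in $\mathcal B$ with advance zero. With Lemma 9, it predicts the other evaluations in $\mathcal B$. Outside $\mathcal B$, the answer depends only on $v_0$. Lemma 1 applies with $\epsilon_0=6Pe^{-n/m^8}$.

**Output.** By Lemma 1 and (1), with probability at least $3/4$ the output $x$ lies outside $\mathcal B$ or has $|a_m(x)|\le\tau$. In the first case both conclusions are immediate. In the second, taking $\mu_m=1$ in (3) gives $f(x)\ge f_0(x)\ge8$. By convexity,
$$\|\nabla f(x)\|\ge\frac{f(x)-f(x^\circ)}{\|x-x^\circ\|}\ge\frac4{25\sqrt m}.$$
Averaging over the seed yields a single frame. ∎

**Proof of Theorem 2(b).** Take $m=\lceil C_5/\eta\rceil$ with $C_5$ large, and rescale so that $R=C_1\sqrt m$ and $L=C_4l$. If $u_\pi^2>\eta$, the format is coarse and $k_\pi=0$. Otherwise the table gives
$$\frac{k_\pi}m\le C\min\Big(\frac1{\sqrt m},\frac1{u_\pi^2m^2}\Big)\le\frac12w_\eta(u_\pi).$$
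The total advance is at most $m/2$. Lemma 10 gives an error of at least $4=4LR^2/(C_4C_1^2\,l\,m)\ge c\eta LR^2/l$. ∎

**Proof of Theorem 3(b).** Here $P=2$. Take $m=\lfloor c_3M^2\rfloor$, and rescale so that $L=C_4\log3$ and $R=K/(8L\sqrt m)$. Rescaling preserves $K$, so $\epsilon=1/(8\sqrt m)$.

For $c_3$ small, $M^2\le K$ gives $R\ge C_1\sqrt m$, and $M\le uK$ gives $c_1uR\ge30$. Thus $\mathbb F_u$ is coarse, and the total advance is at most $cM\lceil300\sqrt m\rceil<m$. Lemma 10 gives $\|\nabla f(x)\|\ge1/(7\sqrt m)>\epsilon$. ∎
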